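\documentclass[11pt,a4paper]{article}

\usepackage{amsmath, amsthm, amssymb, natbib}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gl}{\underline{G}}

\begin{document}

\title{The number of assets needed for a game-theoretic derivation of the Black-Scholes-Barenblatt equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
When Market chooses price changes from a fixed compact set in every round, the upper hedging price of a European option converges to the solution of a Black-Scholes-Barenblatt equation.
We ask which equations arise in this way.
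An equation in $d$ variables is specified by a compact convex set of covariance matrices, which we assume to contain a positive definite matrix.
Several standard equations are not the limit of any game with $d$ assets.
We therefore allow auxiliary assets, which are traded but do not enter the payoff, and prove that every equation is the limit of a game with $d(d+1)/2$ assets in total.
This number is optimal: among uniformly parabolic equations, those obtained with fewer assets form a nowhere dense set.
For the model in which the covariance is only bounded above by a given positive definite matrix, the least number of assets is $d^2/4+O(d)$.
\end{abstract}

\section{Introduction}
In the uncertain volatility model \citep{Avellaneda,Lyons}, the instantaneous covariance matrix of $d$ assets is only known to lie in a compact convex set $\Theta$.
The upper hedging price of a European option with payoff $F$ is then $u(0,1)$, where $u$ solves the Black-Scholes-Barenblatt equation \citep{Romagnoli}, whose additive form is
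\begin{equation}
 \frac{\partial}{\partial t}u(s,t)=\frac12\max_{\Sigma\in\Theta}\Tr\left(\Sigma\,\nabla_s^2u(s,t)\right),\qquad u(s,0)=F(s). \label{BSB}
\end{equation}

In game-theoretic probability \citep{Shafer}, this equation is derived without any assumption on covariances.
One specifies only a set $\chi$ from which Market chooses the price changes in each round.
\cite{Nakajima} carried this out for one asset and \cite{MT} for several assets; see also \cite{Kolokoltsov}.
The resulting $\Theta$ consists of the covariance matrices of the risk neutral measures on $\chi$.
\citet[Section 4.1]{MT} observed that their limit is a special case of \eqref{BSB}, and interpreted the general equation as its extension to bounded forecasting games.

This raises the converse question: which sets $\Theta$ come from a game?
For $d=1$ every interval $[\underline\sigma^2,\bar\sigma^2]$ does, with $\chi=\{\pm\underline\sigma,\pm\bar\sigma\}$.
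For general $d$, a single positive definite matrix comes from the complete market of \cite{He}.
Discrete approximations of \eqref{BSB} for arbitrary $\Theta$ were given by \cite{Dolinsky} and extended by \cite{Criens}, but they prescribe a family of probability laws, whereas in the game all martingale laws on $\chi$ are admitted.
\cite{Bank} obtained particular sets $\Theta$ from transaction costs.
An arbitrary $\Theta$ can also be enforced by letting Investor bet on all products of two price changes, in the spirit of the variance derivative of \cite{Shafer} and the games of \cite{Kohn}.
This adds $d(d+1)/2$ securities to the $d$ assets.
We are not aware of earlier work on whether additional securities are needed, or how many.

In this paper, we determine the number of assets that is needed in general.
Assume that $\Theta$ contains a positive definite matrix.
Let $\nu(\Theta)$ be the least total number of assets in a game, with the same compact move set in every round, whose prices for options on the first $d$ assets converge to those given by \eqref{BSB}.
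We prove the following.
\begin{itemize}
\item $\nu(\Theta)\le d(d+1)/2$ for every $\Theta$, and a finite move set suffices if $\Theta$ is a polytope (Theorem \ref{th_upper}). Thus $d(d-1)/2$ auxiliary assets, as many as there are pairs of underlying assets, are enough.
\item $\nu(\Theta)=d(d+1)/2$ on an open dense subset of the space of compact convex sets of positive definite matrices (Theorem \ref{th_lower}). For these $\Theta$, games with fewer assets cannot even approximate the prices to arbitrary accuracy.
\item If $\Theta=\{\Sigma\mid 0\preceq\Sigma\preceq B\}$ with $B$ positive definite, then $\nu(\Theta)$ lies between $\lfloor(d+1)^2/4\rfloor$ and $\lfloor(d+1)^2/4\rfloor+d-1$ (Theorem \ref{th_interval}).
\end{itemize}
The second result is the hardest.
We show that a nondegenerate market with $n$ assets keeps the lower prices of a family of quadratic payoffs, up to an error $\eps$, when all but about $\eps^{-(n-1)/2}$ of its moves are removed.
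The bound does not depend on the sizes of the moves.
We then show that there are too few such small markets.
The argument adapts the methods of \cite{Dudley} and \cite{Bronshtein} for approximating convex bodies, and the last step resembles counting arguments for extended formulations \citep{Rothvoss}.

Section 2 formulates the problem and gives three standard models that require auxiliary assets.
Section 3 contains the construction and Section 4 proves its optimality.
Section 5 treats covariances bounded from above.
Section 6 lists the questions that remain.

\section{Volatility sets of hedging games}
In this section, we reduce the question to one about covariance matrices in a single round.

\subsection{Definitions and notation}
Let $\Sym^d$ be the space of symmetric $d\times d$ matrices, with the inner product $\Tr(AB)$, the corresponding norm $|A|$ and the positive semidefinite order $\preceq$.
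Its dimension is denoted by
\[
 D=d(d+1)/2 .
\]
A \textit{volatility set} is a compact convex set of positive semidefinite matrices that contains a positive definite matrix.
It is \textit{nondegenerate} if all its elements are positive definite, that is, if \eqref{BSB} is uniformly parabolic.

Let $n\ge d$.
A \textit{move set with $n$ assets} is a compact set $\chi\subset\R^n$ such that the origin is an interior point of $\conv\chi$.
We write a move as $z=(x,y)$, where $x\in\R^d$ refers to the underlying assets and $y\in\R^{n-d}$ to the \textit{auxiliary assets}.
In round $i=1,\dots,N$, Investor announces $M_i\in\R^n$, Market announces $z_i=(x_i,y_i)\in\chi$, and Investor gains $M_i^\top z_i$.
The upper hedging price $\bar E_\chi(f)$ of $f:\chi^N\to\R$ is the infimum of the initial capitals from which Investor can end with at least $f$ on every path.
For finite $\chi$, this is the game of \cite{MT}.

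A \textit{risk neutral measure} is a finitely supported probability measure on $\chi$ with mean zero, and $\mathcal P(\chi)$ is the set of these measures.
For $N=1$ and continuous $f$, we have the usual duality
\begin{equation}
 \bar E_\chi(f)=\min\{\ell(0)\mid \ell \text{ is affine},\ \ell\ge f\text{ on }\chi\}=\max_{p\in\mathcal P(\chi)}E_p(f). \label{dual}
\end{equation}
Indeed, the convex hull of the graph of $f$ is compact, and a supporting hyperplane at its highest point over the origin is not vertical because the origin is interior to $\conv\chi$.
Put
\[
 \Theta(\chi)=\{E_p(xx^\top)\mid p\in\mathcal P(\chi)\}.
\]
We call $E_p(xx^\top)$ the \textit{covariance} of $p$.
The set $\Theta(\chi)$ is a section of $\conv\{(z,xx^\top)\mid z\in\chi\}$, and some risk neutral measure has a support spanning $\R^n$.
Hence $\Theta(\chi)$ is a volatility set.

\begin{Definition}
A move set $\chi$ realizes a volatility set $\Theta$ if $\Theta(\chi)=\Theta$.
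The least number of assets in such a move set is denoted by $\nu(\Theta)$.
\end{Definition}

Replacing $\chi$ by $\chi\times\{-1,1\}$ adds an asset without changing $\Theta(\chi)$.

\subsection{Limit of the upper hedging price}
Consider $f=F(S_N/\sqrt N)$, where $S_N=x_1+\dots+x_N$.
We assume that $F$ is locally Lipschitz, with Lipschitz constants of polynomial growth.
By backward induction of \eqref{dual}, $\bar E_\chi(f)=V_N(0)$, where
\begin{equation}
 V_0=F,\qquad V_{i+1}(s)=\max_{p\in\mathcal P(\chi)}E_p\left(V_i(s+x/\sqrt N)\right). \label{induction}
\end{equation}
This is the sublinear expectation of a function of a sum of independent, identically distributed, centered vectors in the sense of \cite{Peng}.
By Theorem 5.1 and Proposition 4.8 there, $V_N(0)$ converges to $u(0,1)$, where $u$ is the viscosity solution of \eqref{BSB} with $\Theta=\Theta(\chi)$.

\begin{Proposition}\label{prop_limit}
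Let $\Theta$ be a volatility set.
Then $\bar E_\chi(f)$ converges to the value $u(0,1)$ given by \eqref{BSB} for every $F$ if and only if $\chi$ realizes $\Theta$.
\end{Proposition}
\begin{proof}
Sufficiency was just stated.
For $F(s)=s^\top Hs$, \eqref{BSB} and \eqref{induction} give
\begin{equation}
 u(0,1)=\max_{\Sigma\in\Theta}\Tr(\Sigma H),\qquad \bar E_\chi(f)=\max_{\Sigma\in\Theta(\chi)}\Tr(\Sigma H)\quad\text{for every }N. \label{quad}
\end{equation}
A compact convex set is determined by its support function, so necessity follows.
\end{proof}

\subsection{Games without auxiliary assets}
We need the following standard property of complete markets, which also underlies the construction of \cite{He}.

\begin{Lemma}\label{lem_simplex}
Let $p$ be a probability measure with mean zero on $a_0,\dots,a_d\in\R^d$, and suppose that its covariance $\Sigma$ is positive definite.
Then all $p_i$ are positive, any $d$ of the points form a basis of $\R^d$, and
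\[
 1+a_i^\top\Sigma^{-1}a_j=\delta_{ij}/p_i .
\]
\end{Lemma}
\begin{proof}
The square matrix with columns $\sqrt{p_i}\,(1,\Sigma^{-1/2}a_i)$ has orthonormal rows, and therefore orthonormal columns.
This gives $p_i>0$ and the formula.
The points span $\R^d$, and each is a linear combination of the others since $\sum_ip_ia_i=0$.
\end{proof}

\begin{Proposition}\label{prop_standard}
In each of the following cases, $\nu(\Theta)>d$.
\begin{enumerate}
\item[(a)] $\Theta=\{\Sigma\mid A\preceq\Sigma\preceq B\}$, where $0\preceq A\preceq B$, $B$ is positive definite and $B-A$ has rank at least two.
\item[(b)] $d\ge2$ and $\Theta$ is the set of diagonal matrices with $\alpha_i\le\Sigma_{ii}\le\beta_i$, where $0\le\alpha_i<\beta_i$.
\item[(c)] $d\ge3$ and $\Theta$ is the set of all correlation matrices.
\end{enumerate}
\end{Proposition}
\begin{proof}
Suppose that $\chi\subset\R^d$ realizes $\Theta$.

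In cases (a) and (b), $\Theta$ has a greatest element $B$, which is positive definite.
A risk neutral measure with covariance $B$ is a mixture of risk neutral measures with at most $d+1$ atoms, and each of these must have covariance $B$.
Let $p$ be one of them, with atoms $a_0,\dots,a_d$, and let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates with respect to these points.
If $p'\in\mathcal P(\chi)$ has covariance $\Sigma$, then
\begin{equation}
 E_{p'}(\lambda_i\lambda_j)-E_p(\lambda_i\lambda_j)=\nabla\lambda_i^\top(\Sigma-B)\nabla\lambda_j . \label{bary}
\end{equation}
Taking $i=j$, we see that $p$ attains the maximum in \eqref{dual} for $f=\lambda_j^2$.
The optimal affine function therefore equals $\lambda_j^2$ at every $a_i$, so it is $\lambda_j$.
Hence $\lambda_j\ge\lambda_j^2\ge0$ on $\chi$.

Now let $B-vv^\top\in\Theta$ with $v\ne0$, and put $c_i=\nabla\lambda_i^\top v$.
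Since $E_p(\lambda_i\lambda_j)=0$ for $i\ne j$, \eqref{bary} gives $c_ic_j\le0$ for $i\ne j$.
Thus at most one $c_i$ is positive and at most one is negative.
As $\sum_ic_i=0$ and $v=\sum_ic_ia_i$, the vector $v$ is parallel to an edge $a_i-a_j$.
In case (a), infinitely many directions $v$ occur, which is a contradiction.
In case (b), each coordinate axis is parallel to an edge, and these $d$ edges are orthogonal with respect to $B^{-1}$.
By Lemma \ref{lem_simplex}, $(a_i-a_j)^\top B^{-1}(a_i-a_k)=1/p_i\ne0$ for distinct $i,j,k$.
Hence the $d$ edges have no common vertices and $2d\le d+1$, again a contradiction.

In case (c), \eqref{dual} gives affine functions with $\ell_i'\le x_i^2\le\ell_i$ on $\chi$ and $\ell_i'(0)=\ell_i(0)=1$, where $x_i$ now denotes the $i$-th coordinate.
Since the origin is interior to $\conv\chi$, we have $\ell'_i=\ell_i$, and so $x_i^2=\ell_i(x)$ on $\chi$.
By induction on the degree, every polynomial agrees on $\chi$ with a multilinear one.
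Polynomials interpolate arbitrary values on finite sets, so $|\chi|\le2^d$ and $\Theta$ is a polytope.
However, the section of $\Theta$ on which only the correlations $\Sigma_{12}$ and $\Sigma_{13}$ may be nonzero is the disc $\Sigma_{12}^2+\Sigma_{13}^2\le1$.
\end{proof}

Identities between quadratic and linear functions of the moves, as in case (c), are also used by \cite{Tanaka} to study the hedges in complete markets.

\section{Realization with $d(d+1)/2$ assets}
In this section, we realize an arbitrary volatility set.
We split a covariance matrix into a rank one part, which contains all the variance of the first asset, and a remainder.
Ordinary moves produce the rank one part and subtract the remainder from the auxiliary assets.
Jumps of the other $d-1$ underlying assets must then make up for it.

\begin{Theorem}\label{th_upper}
Every volatility set $\Theta\subset\Sym^d$ is realized by a move set with $d(d+1)/2$ assets.
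If $\Theta$ is a polytope, the move set can be taken finite.
\end{Theorem}
\begin{proof}
Write $\Theta=\conv\Lambda$, where $\Lambda$ is compact, contains a positive definite matrix $\Sigma_0$, and is finite if $\Theta$ is a polytope.
Let $e_1$ be the first unit vector.
The auxiliary assets take values in $Y=\{Q\in\Sym^d\mid Qe_1=0\}$, which has dimension $d(d-1)/2$.

For $\Sigma\in\Lambda$, put $v=\Sigma e_1/\sqrt{\Sigma_{11}}$, or $v=0$ if $\Sigma_{11}=0$.
Then $Q=\Sigma-vv^\top$ is positive semidefinite and belongs to $Y$.
Let $\Pi$ be the closure of the set of these pairs $(v,Q)$.
It is compact, and every $(v,Q)\in\Pi$ satisfies $0\preceq Q\in Y$ and $vv^\top+Q\in\Lambda$.
For the pair $(v_0,Q_0)$ obtained from $\Sigma_0$, we have $e_1^\top v_0>0$, and $Q_0$ is positive definite on $e_1^\perp$.

Fix $R>0$ with $R^2>\max_{\Sigma\in\Lambda}\Tr\Sigma$ and put $\theta(Q)=1-\Tr Q/R^2$, which is positive on $\Pi$.
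Choose a compact set $\Omega\subset\{\omega\in e_1^\perp\mid|\omega|=R\}$ such that the convex cone generated by the matrices $\omega\omega^\top$ contains every $Q$ occurring in $\Pi$, and contains $Q_0$ in its interior relative to $Y$.
The whole sphere has these properties.
If $\Lambda$ is finite, a finite $\Omega$ is obtained from eigenvectors of the finitely many $Q$ and of the vertices of a small simplex around $Q_0$ in $Y$.
Define
\begin{equation}
 \chi=\left\{\left.\left(\pm\frac{v}{\sqrt{\theta(Q)}},\,-\frac{Q}{\theta(Q)}\right)\,\right|\,(v,Q)\in\Pi\right\}\cup\left\{(\pm\omega,\,\omega\omega^\top)\mid\omega\in\Omega\right\}. \label{construction}
\end{equation}

First, we check that $\chi$ is a move set.
Suppose $a^\top x+\Tr(My)\ge0$ on $\chi$, where $a\in\R^d$ and $M\in Y$.
By the symmetry in $x$, we have $\Tr(My)\ge|a^\top x|$ on $\chi$.
Thus $\omega^\top M\omega\ge0$ on $\Omega$ and $\Tr(MQ_0)\le0$, which forces $M=0$.
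Then $a$ is orthogonal to $v_0$ and to $\Omega$, which spans $e_1^\perp$, so $a=0$.
Therefore the origin is interior to $\conv\chi$.

Next, let $\Sigma=vv^\top+Q\in\Lambda$ with $(v,Q)\in\Pi$, and write $Q=\sum_jc_j\omega_j\omega_j^\top$ with $c_j\ge0$ and $\omega_j\in\Omega$.
Taking traces gives $\sum_jc_j=1-\theta(Q)$.
Put mass $\theta(Q)/2$ on each of the two moves given by $(v,Q)$, and $c_j/2$ on each of the two moves given by $\omega_j$.
This measure is risk neutral with covariance $\Sigma$.
Hence $\Theta\subset\Theta(\chi)$.

Conversely, let $p\in\mathcal P(\chi)$ put total mass $\mu_i\theta(Q_i)$ on the moves given by $(v_i,Q_i)$ and $c_j$ on those given by $\omega_j$.
The condition $E_p(y)=0$ reads
\[
 \sum_jc_j\omega_j\omega_j^\top=\sum_i\mu_iQ_i .
\]
Taking traces gives $\sum_jc_j=\sum_i\mu_i(1-\theta(Q_i))$, so that $\sum_i\mu_i$ is the total mass of $p$, which is one.
Therefore
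\[
 E_p(xx^\top)=\sum_i\mu_iv_iv_i^\top+\sum_jc_j\omega_j\omega_j^\top=\sum_i\mu_i(v_iv_i^\top+Q_i)\in\Theta. \qedhere
\]
\end{proof}

For example, consider two uncorrelated assets whose variances lie in $[1,2]$.
With $R=2$, \eqref{construction} consists of the ten moves
\[
 (0,\pm2,4),\qquad\left(\pm\sqrt{\frac{4\alpha}{4-\beta}},\ 0,\ -\frac{4\beta}{4-\beta}\right)\quad(\alpha,\beta\in\{1,2\}).
\]
By Proposition \ref{prop_standard}(b), no game with two assets has the same limit.

\section{Optimality of the number of assets}
In this section, we show that fewer than $D$ assets rarely suffice.
It is convenient to use the lower prices of quadratic payoffs,
\[
 \Gl_\Theta(H)=\min_{\Sigma\in\Theta}\Tr(\Sigma H),\qquad H\in\mathcal H=\{H\in\Sym^d\mid I/2\preceq H\preceq2I\}.
\]
We abbreviate $\Gl_{\Theta(\chi)}$ to $\Gl_\chi$.
By \eqref{dual},
\begin{equation}
 \Gl_\chi(H)=\max\{\ell(0)\mid\ell\text{ is affine},\ \ell(z)\le x^\top Hx\text{ on }\chi\}. \label{lowerdual}
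\end{equation}

\subsection{Minimization over a small subset}
The first lemma is a version of the argument of \cite{Dudley} for sets that need not be convex.
The lower bound on the gradient is what gives the exponent $(n-1)/2$ instead of $n/2$.

\begin{Lemma}\label{lem_net}
Let $L\ge1$, and let $T$ be a finite subset of the ball of radius $L$ about the origin in an $n$-dimensional Euclidean space.
Let $\mathcal F$ be the set of functions $f:T\to\R$ that have a minimizer $a\in T$ and a vector $g$ with
\[
 1/L\le|g|\le L,\qquad f(t)\le f(a)+g^\top(t-a)+L|t-a|^2\quad(t\in T).
\]
For $0<\eps<1$, there is $T'\subset T$ with $|T'|\le C(n,L)\,\eps^{-(n-1)/2}$ such that $\min_{T'}f\le\min_Tf+\eps$ for every $f\in\mathcal F$.
\end{Lemma}
\begin{proof}
Let $\mathcal N$ be the set of pairs $(a,e)$ with $a\in T$, $|e|=1$ and
\[
 e^\top(t-a)\ge-L^2|t-a|^2\quad(t\in T).
\]
For $f\in\mathcal F$, the pair $(a,g/|g|)$ belongs to $\mathcal N$.
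Put $\delta=\sqrt{\eps/(3L^3)}$, take a maximal $\delta$-separated subset $\mathcal N'$ of $\mathcal N$, and let $T'$ be the set of its first components.
If $(a',e')\in\mathcal N'$ is within distance $\delta$ of $(a,e)=(a,g/|g|)$, then
\[
 e^\top(a'-a)=(e-e')^\top(a'-a)-e'^\top(a-a')\le(1+L^2)\delta^2 .
\]
Hence $f(a')-f(a)\le L(1+L^2)\delta^2+L\delta^2\le\eps$.

It remains to bound $|\mathcal N'|$.
Let $r=1/(16L^2)$.
For $(a,e),(a',e')\in\mathcal N$ and $s,s'\in[r,2r]$,
\[
 (se-s'e')^\top(a-a')\le(s+s')L^2|a-a'|^2\le\tfrac14|a-a'|^2 .
\]
Therefore
\begin{align*}
 |(a-se)-(a'-s'e')|^2&\ge\tfrac12|a-a'|^2+ss'|e-e'|^2+(s-s')^2\\
 &\ge r^2\,|(a,e,s)-(a',e',s')|^2 .
\end{align*}
Let $(a,e)$ run through $\mathcal N'$, and let $s$ run through a $\delta$-separated subset of $[r,2r]$ with at least $r/\delta$ elements.
The points $a-se$ are $r\delta$-separated and lie in a ball of radius $L+1$.
Comparing volumes gives $|\mathcal N'|\,r/\delta\le C(n,L)\delta^{-n}$, as required.
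\end{proof}

\subsection{Normalization of a move set}
A bound on $\Theta(\chi)$ does not bound $\chi$, as the jumps in \eqref{construction} show.
To obtain uniform estimates, we choose coordinates by maximizing a determinant, as for an Auerbach basis.

\begin{Lemma}\label{lem_basis}
Let $\chi\subset\R^n$ be a finite move set.
There are a basis $\ell_0,\dots,\ell_n$ of the affine functions, with $\ell_j\ge0$ on $\chi$ and $\ell_j(0)=1$, and a move set $\chi_0\subset\chi$ with $|\chi_0|\le C(n)$, such that the norm $\|\sum_jc_j\ell_j\|=\max_j|c_j|$ satisfies the following.
\begin{enumerate}
\item[(i)] If $\ell\ge0$ on $\chi$, then $\|\ell\|\le\ell(0)$.
\item[(ii)] If $\ell\ge0$ on $\chi_0$, then $\|\ell\|\le2\ell(0)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The affine functions with $\ell\ge0$ on $\chi$ and $\ell(0)=1$ form a compact set that spans all affine functions.
Choose $\ell_0,\dots,\ell_n$ in this set so that the absolute value of the determinant of their coefficients is maximal.
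Cramer's rule gives (i) when $\ell(0)>0$, and in the remaining case $\ell=0$.

Put $w=\sum_j\ell_j$, so that $|\ell|\le\|\ell\|w$ on $\chi$ for every affine $\ell$.
Applying (i) to the constant $1$ gives $w\ge1$ on $\chi$.
The vectors $(\ell_0(z),\dots,\ell_n(z))/w(z)$, $z\in\chi$, lie in the standard simplex.
Choose $\chi_0$ with $|\chi_0|\le C(n)$ whose vectors form an $\eta$-net of these vectors for the sum norm, where $\eta=1/(2n+4)$.
If $\ell\ge0$ on $\chi_0$, then $\ell+\eta\|\ell\|w\ge0$ on $\chi$, and (i) yields
\[
 (1-\eta)\|\ell\|\le\ell(0)+\eta(n+1)\|\ell\| .
\]
This is (ii).
In particular, no nonzero linear function is nonnegative on $\chi_0$, so $\chi_0$ is a move set.
\end{proof}

\subsection{Removal of moves}
Throughout this subsection, $\chi\subset\R^n$ is a finite move set such that, for some $\kappa\ge1$,
\begin{equation}
 \kappa^{-1}I\preceq\Sigma\preceq\kappa I\qquad(\Sigma\in\Theta(\chi)). \label{elliptic}
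\end{equation}
The letter $C$ denotes constants depending only on $d$, $n$ and $\kappa$.
We take $\ell_j$, $\chi_0$ and $w=\sum_j\ell_j$ from Lemma \ref{lem_basis}.
By \eqref{dual}, $|x|^2$ has an affine majorant on $\chi$ whose value at the origin is at most $d\kappa$.
Hence (i) gives
\begin{equation}
 w(0)=n+1,\qquad 1\le w(z),\quad|x|^2\le d\kappa\,w(z)\quad(z\in\chi). \label{wbound}
\end{equation}

We call $q(z)=x^\top Hx-\ell(z)$ \textit{admissible} if $H\in\mathcal H$, $\ell$ is affine, $\ell(0)\ge1/(2\kappa)$ and $q\ge0$ on $\chi_0$.
The admissible functions form a convex set.
For such a function, $2d\kappa w-\ell\ge0$ on $\chi_0$, so (ii) gives
\begin{equation}
 \|\ell\|\le C. \label{ellbound}
\end{equation}

We use the parametrization theorem of \cite{Yomdin} and \cite{Gromov} in the following uniform form; see \citet[Section 5]{Pila}.
\begin{quote}
For a semialgebraic family of subsets of a fixed ball, each of dimension at most $d$, there is a constant $K$ such that every member is covered by the images of at most $K$ maps of class $C^2$ on $(0,1)^d$ whose derivatives of order at most two are bounded by $K$.
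\end{quote}

\begin{Lemma}\label{lem_thin}
For $0<\eps<1/2$, there is a set $\chi'$ with $\chi_0\subset\chi'\subset\chi$ and
\begin{equation}
 |\chi'|\le C\eps^{-(n-1)/2}\log^2(1/\eps) \label{size}
\end{equation}
such that every admissible $q$ that is nonnegative on $\chi'$ satisfies $q\ge-C\eps w$ on $\chi$.
\end{Lemma}
\begin{proof}
\textit{Case $n>d$.}
Here the gradient required by Lemma \ref{lem_net} comes from the auxiliary assets.
Define
\[
 \iota(z)=(\ell_0(z),\dots,\ell_n(z),xx^\top)\in\R^{n+1}\times\Sym^d .
\]
By \eqref{wbound}, $|\iota(z)|\le Cw(z)$ on $\chi$.
By \eqref{ellbound}, an admissible function has the form $q(z)=\langle b,\iota(z)\rangle$ with $|b|\le C$.

Let $Y=\{\iota(0,y)-\iota(0,0)\mid y\in\R^{n-d}\}$, a linear subspace of dimension $n-d\ge1$, and let $P$ be the orthogonal projection onto $Y^\perp$.
Then $P\iota(x,y)=P\iota(x,0)$.
This vector is nonzero, because the combination of the first $n+1$ coordinates that represents the constant function equals one at $\iota(x,0)$ and vanishes on $Y$.
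The set
\[
 \left\{P\iota(x,0)/|P\iota(x,0)|\ \big|\ x\in\R^d\right\}
\]
has dimension at most $d$, and belongs to a semialgebraic family whose parameters are the coefficients of $\ell_0,\dots,\ell_n$.
We cover it by at most $C$ maps $\phi$ as in the parametrization theorem.
For each $z\in\chi$, we can then choose a map $\phi$ and write
\[
 \iota(z)/|\iota(z)|=s\,\phi(t_z)+\eta,\qquad 0<s\le1,\quad|\phi(t_z)|=1,\quad\eta\in Y,\quad|\eta|\le1 .
\]

Let $J=\lceil\log_2(1/\eps)\rceil$.
If $s>2^{-J}$, define $i$ by $2^{-i-1}<s\le2^{-i}$ and put $\rho_z=2^is|\iota(z)|$.
Otherwise put $i=J$ and $\rho_z=|\iota(z)|$.
In both cases there is $\eta_z\in Y$ with
\begin{equation}
 \left|\iota(z)/\rho_z-2^{-i}\phi(t_z)-\eta_z\right|\le\eps,\qquad|\eta_z|\le2,\qquad0<\rho_z\le Cw(z). \label{chart}
\end{equation}
We call $(\phi,i)$ the \textit{type} of $z$.
For every type and every $j\in\{0,\dots,J\}$, apply Lemma \ref{lem_net}, with a sufficiently large constant $L$, to
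\[
 T=\{(t_z,2^{-j}\eta_z)\mid z\text{ has type }(\phi,i)\}\subset\R^d\times Y .
\]
For each point of $T'$, select one move of this type that gives it.
Let $\chi'$ consist of $\chi_0$ and all selected moves.
Then \eqref{size} holds.

Let $q=\langle b,\iota\rangle$ be admissible and nonnegative on $\chi'$, and let $b_Y$ be the orthogonal projection of $b$ onto $Y$.
There are $j\in\{0,\dots,J\}$ and $\beta\in Y$ with $1\le|\beta|\le C$ and $|b_Y-2^{-j}\beta|\le2\eps$.
Indeed, if $|b_Y|\ge2^{-J}$, take the least $j\ge0$ with $2^j|b_Y|\ge1$ and $\beta=2^jb_Y$; otherwise take $j=J$ and any unit vector $\beta\in Y$.
For a type $(\phi,i)$, put
\[
 f(t,\tau)=2^{-i}\langle b,\phi(t)\rangle+\langle\beta,\tau\rangle,\qquad(t,\tau)\in(0,1)^d\times Y .
\]
On this convex domain, the Hessian of $f$ is bounded by $C$, and $1\le|\nabla f|\le C$.
Hence $f$ belongs to the class $\mathcal F$ on $T$.
By \eqref{chart}, every move of this type satisfies
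\[
 \left|q(z)/\rho_z-f(t_z,2^{-j}\eta_z)\right|\le C\eps .
\]
Thus $f\ge-C\eps$ on $T'$, and by Lemma \ref{lem_net} the same holds on $T$ with a larger constant.
Therefore $q(z)\ge-C\eps\rho_z$, and \eqref{chart} gives the conclusion.

\medskip
\textit{Case $n=d$.}
Here $z=x$, and we use the radial derivative.
We first show that the moves have only $d+1$ different orders of magnitude.
By Carath\'eodory's theorem, \eqref{elliptic} and Lemma \ref{lem_simplex}, there is $p\in\mathcal P(\chi)$ with affinely independent atoms $a_0,\dots,a_d$.
Let $\Sigma$ be its covariance.
Write any other move as $z=\sum_i\lambda_ia_i$ with $\sum_i\lambda_i=1$, and let $j$ attain $\pi=\min\{p_i/\lambda_i\mid\lambda_i>0\}$.
The measure with mass $\pi$ at $z$ and $p_i-\pi\lambda_i$ at $a_i$ is risk neutral and has no mass at $a_j$.
Let $\Sigma'$ be its covariance.
Lemma \ref{lem_simplex}, applied to both measures, gives
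\[
 a_i^\top\Sigma'^{-1}z=-1=a_i^\top\Sigma^{-1}a_j\qquad(i\ne j),
\]
and so $z=\Sigma'\Sigma^{-1}a_j$.
Also, $\pi w(z)\le w(0)$ and $1/\pi=1+z^\top\Sigma'^{-1}z$.
Together with \eqref{elliptic} and \eqref{wbound}, this yields
\begin{equation}
 \kappa^{-4}\rho_j\le1+|z|^2\le\kappa^4\rho_j,\qquad\rho_j/C\le w(z)\le C\rho_j,\qquad\text{where }\rho_j=1+|a_j|^2 . \label{shell}
\end{equation}
The same bounds hold for $z=a_j$, by using $p$ itself.
We can therefore partition $\chi$ into sets $T_0,\dots,T_d$ such that \eqref{shell} holds on $T_j$.

Equip $\R^d$ with the Euclidean norm
\[
 |h|_j^2=\frac{|h|^2}{\rho_j}+\sum_{i=0}^d\frac{(\ell_i(h)-\ell_i(0))^2}{\rho_j^2}.
\]
By \eqref{shell}, $|z|_j\le C$ on $T_j$.
Let $q$ be admissible, $f=q/\rho_j$ and $a\in T_j$.
Then
\[
 f(a+h)\le f(a)+f'(a)h+2|h|_j^2,\qquad f'(a)h=\frac{2a^\top Hh-\ell(h)+\ell(0)}{\rho_j},
\]
and $|f'(a)h|\le C|h|_j$ by \eqref{ellbound}.
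Moreover, with $c=1/(8\kappa^5)$,
\[
 f'(a)a=f(a)+\frac{a^\top Ha+\ell(0)}{\rho_j}\ge f(a)+4c .
\]
Hence, for a sufficiently large constant $L$, the function $f$ belongs to the class $\mathcal F$ on $T_j$ whenever $\min_{T_j}f\ge-2c$.
We may assume $\eps\le c$.
Apply Lemma \ref{lem_net} to each $T_j$, and put $\chi'=\chi_0\cup T_0'\cup\dots\cup T_d'$.
Then \eqref{size} holds.

Let $q$ be admissible and nonnegative on $\chi'$, and suppose that $\min_{T_j}q/\rho_j<-2\eps$.
By \eqref{lowerdual} with $H=I$, some admissible $q^*$ is nonnegative on all of $\chi$.
A suitable convex combination $\tilde q$ of $q$ and $q^*$ satisfies $\min_{T_j}\tilde q/\rho_j=-2\eps$.
By Lemma \ref{lem_net}, $\tilde q$ is negative at a point of $T_j'$, although $q$ and $q^*$ are nonnegative there.
This contradiction shows that $q\ge-2\eps\rho_j\ge-C\eps w$ on $T_j$.
\end{proof}

\begin{Proposition}\label{prop_thin}
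Let $\chi$ be a finite move set with $n$ assets that satisfies \eqref{elliptic}, and let $0<\eps<1/2$.
There is a move set $\chi'\subset\chi$ that satisfies \eqref{size} and
\[
 \Gl_\chi(H)\le\Gl_{\chi'}(H)\le\Gl_\chi(H)+C\eps\qquad(H\in\mathcal H).
\]
\end{Proposition}
\begin{proof}
Take $\chi'$ from Lemma \ref{lem_thin}.
It is a move set because it contains $\chi_0$, and the first inequality follows from $\mathcal P(\chi')\subset\mathcal P(\chi)$.
Let $\ell$ be optimal in \eqref{lowerdual} for $\chi'$.
Then $\ell(0)\ge\Gl_\chi(H)\ge1/(2\kappa)$, so $x^\top Hx-\ell$ is admissible.
By Lemma \ref{lem_thin}, $\ell-C\eps w\le x^\top Hx$ on $\chi$.
Thus $\Gl_\chi(H)\ge\ell(0)-C\eps(n+1)$.
\end{proof}

\subsection{Counting small markets}
We use the theorem of \cite{Warren} in the version that allows zeros \citep{Alon}: $s$ real polynomials of degree at most $k$ in $v\le s$ variables have at most $(8eks/v)^v$ sign patterns in $\{-,0,+\}^s$.

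\begin{Lemma}\label{lem_count}
Fix $H_1,\dots,H_m\in\Sym^d$, $\gamma_1,\dots,\gamma_m\in\R$ and an integer $l\ge2$.
As $\chi$ ranges over the move sets in $\R^n$ with at most $l$ moves, the set $\{i\mid\Gl_\chi(H_i)<\gamma_i\}$ takes at most $\exp(C(n)\,l\log(ml))$ values.
\end{Lemma}
\begin{proof}
List the moves as $z_1,\dots,z_l$, with repetitions if necessary, and regard their $nl$ coordinates as variables.
By Proposition 2.1 of \cite{MT}, $\Gl_\chi(H)$ is the minimum of $\sum_{j=0}^np_jx_{k_j}^\top Hx_{k_j}$ over the $n$-dimensional simplexes $\{z_{k_0},\dots,z_{k_n}\}$ containing the origin, where $p$ is the risk neutral measure on the simplex.
By Cramer's rule, $p_j=\Delta_j/\Delta$ for polynomials $\Delta,\Delta_j$ of degree at most $n$, where $\Delta\ne0$ exactly when the points are affinely independent.
Hence the set in question is determined by the signs of
\[
 \Delta,\qquad\Delta_j\quad(0\le j\le n),\qquad\sum_{j=0}^n\Delta_j\,x_{k_j}^\top H_ix_{k_j}-\gamma_i\Delta\quad(1\le i\le m)
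\]
for all $(k_0,\dots,k_n)$.
These are $(m+n+2)l^{n+1}$ polynomials of degree at most $n+2$, and Warren's theorem applies.
\end{proof}

Let $\mathcal C$ be the space of nondegenerate volatility sets in $\Sym^d$, with the Hausdorff distance.
Proposition \ref{prop_thin} and Lemma \ref{lem_count} now give the main result.

\begin{Theorem}\label{th_lower}
Let $d\ge2$.
The set $\{\Theta\in\mathcal C\mid\nu(\Theta)<d(d+1)/2\}$ is nowhere dense in $\mathcal C$.
Consequently, $\nu(\Theta)=d(d+1)/2$ on an open dense subset of $\mathcal C$.
\end{Theorem}
\begin{proof}
Put $n=D-1\ge d$.
A set $\Theta$ with $\nu(\Theta)<D$ is realized by a move set with exactly $n$ assets.
It is also a limit of sets realized by finite move sets with $n$ assets: keep the supports of finitely many measures whose covariances form a fine net of $\Theta$, together with finitely many moves whose convex hull has the origin in its interior.

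Suppose that the theorem fails.
Then the sets realized by finite move sets with $n$ assets are dense in a nonempty open set $\mathcal U\subset\mathcal C$.
Choose $\Theta_0\in\mathcal U$, $r>0$ and $\kappa\ge1$ such that every compact convex set within distance $2r$ of $\Theta_0$ belongs to $\mathcal U$ and lies between $\kappa^{-1}I$ and $\kappa I$.
Below, the constants $c,C>0$ may also depend on $r$.

Let $\delta>0$ be small.
The unit vectors $U\in\Sym^d$ with $\sqrt d\,U\in\mathcal H$ contain a spherical cap of dimension $D-1$.
We can therefore choose $m=\lceil c\delta^{-(D-1)}\rceil$ such vectors $U_1,\dots,U_m$ with $\Tr(U_iU_j)\le1-\delta^2/2$ for $i\ne j$.
Put $H_i=\sqrt d\,U_i$ and $g_i=\Gl_{\Theta_0}(H_i)$, and let $\Sigma_i\in\Theta_0$ attain this minimum.
For $A\subset\{1,\dots,m\}$, define
\[
 \Theta_A=\conv\left(\Theta_0\cup\{\Sigma_i-rU_i\mid i\in A\}\right).
\]
This set is within distance $r$ of $\Theta_0$, and
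\[
 \Gl_{\Theta_A}(H_i)\le g_i-r\sqrt d\quad(i\in A),\qquad
 \Gl_{\Theta_A}(H_i)\ge g_i-r\sqrt d\,(1-\delta^2/2)\quad(i\notin A).
\]
Let $\gamma_i=g_i-r\sqrt d\,(1-\delta^2/4)$ be the midpoint of these two bounds.

Take a finite move set $\chi$ with $n$ assets such that $\Theta(\chi)$ is within distance $r\delta^2/8$ of $\Theta_A$.
It satisfies \eqref{elliptic}.
Applying Proposition \ref{prop_thin} with $\eps$ a sufficiently small multiple of $\delta^2$, we obtain a move set $\chi'$ with at most
\[
 l=\left\lceil C\delta^{-(n-1)}\log^2(1/\delta)\right\rceil
\]
moves and $|\Gl_{\chi'}(H_i)-\Gl_{\Theta_A}(H_i)|<r\sqrt d\,\delta^2/4$ for all $i$.
Hence $\{i\mid\Gl_{\chi'}(H_i)<\gamma_i\}=A$.
All $2^m$ subsets $A$ occur, so Lemma \ref{lem_count} gives $m\le Cl\log(ml)$, that is,
\[
 \delta^{-(D-1)}\le C\delta^{-(D-2)}\log^3(1/\delta).
\]
This is false for small $\delta$.
The last assertion follows from Theorem \ref{th_upper}.
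\end{proof}

The theorem has the following consequence for prices, which also rules out approximation by move sets that depend on the number of rounds.

\begin{Corollary}\label{cor_gap}
Let $d\ge2$.
There are a polytope $\Theta$ of positive definite matrices and $c>0$ with the following property.
For every move set with fewer than $d(d+1)/2$ assets, there is $F(s)=s^\top Hs$ with $|H|=1$ such that, for every $N$, the upper hedging price of $F(S_N/\sqrt N)$ differs by at least $c$ from the value $u(0,1)$ given by \eqref{BSB}.
\end{Corollary}
\begin{proof}
Polytopes are dense in $\mathcal C$, and $\mathcal C$ is open in the space of all volatility sets.
By Theorem \ref{th_lower}, some polytope in $\mathcal C$ is at distance at least $c>0$ from every set realized with fewer than $D$ assets.
The Hausdorff distance equals the largest difference of the support functions on the unit sphere, so the assertion follows from \eqref{quad}.
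\end{proof}

\section{Covariance bounded from above}
The counting argument does not exhibit a particular $\Theta$.
In this section, we show by a different method that a familiar model already needs a quadratic number of assets.
For $B=I$, its equation \eqref{BSB} says that $2\,\partial u/\partial t$ is the sum of the positive eigenvalues of $\nabla_s^2u$, which is a degenerate Pucci equation.

\begin{Theorem}\label{th_interval}
Let $B$ be positive definite and $\Theta=\{\Sigma\in\Sym^d\mid0\preceq\Sigma\preceq B\}$.
Then
\[
 \left\lfloor\frac{(d+1)^2}4\right\rfloor\le\nu(\Theta)\le\left\lfloor\frac{(d+1)^2}4\right\rfloor+d-1 .
\]
\end{Theorem}
\begin{proof}
By a linear change of $x$, we may assume $B=I$.
Then $\Theta$ is the convex hull of the orthogonal projections $P_V$ onto the subspaces $V\subset\R^d$.

\textit{Upper bound.}
Fix an orthogonal projection $P$ of rank $\lfloor d/2\rfloor$, and let $W$ be the space of symmetric matrices that commute with $P$.
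These are block diagonal, and $\dim W=\lfloor(d+1)^2/4\rfloor$.
Define
\[
 \chi=\{(x,Q-I)\mid Q\in W,\ \Tr Q=d,\ xx^\top\preceq Q\}.
\]
This is a compact neighborhood of the origin in a space of dimension $d+\dim W-1$.
For $p\in\mathcal P(\chi)$, we have $E_p(xx^\top)\preceq E_p(Q)=I$, so $\Theta(\chi)\subset\Theta$.

Conversely, fix $V$.
By Jordan's lemma on two projections \citep[see][]{Halmos}, $\R^d$ is an orthogonal sum of subspaces of dimension $r_k\in\{1,2\}$, each invariant under $P$ and $P_V$, on each of which $P_V$ has rank at most one.
Let $Q_k\in W$ be the projections onto these subspaces, and write $P_VQ_k=v_kv_k^\top\preceq Q_k$.
Put mass $r_k/(2d)$ on each of the moves
\[
 \left(\pm\sqrt{d/r_k}\,v_k,\ (d/r_k)Q_k-I\right).
\]
This measure is risk neutral because $\sum_kQ_k=I$, and its covariance is $P_V$.
Hence $\chi$ realizes $\Theta$.

\textit{Lower bound.}
Let $\chi\subset\R^n$ realize $\Theta$, and put $m=\lfloor(d-1)/2\rfloor$.
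Note that $x\in V$ on the support of any measure with covariance $P_V$.
Call a pair of subspaces $U\subset V$ of dimensions $m$ and $m+1$ \textit{good} if there is $p\in\mathcal P(\chi)$ with covariance $P_V$ such that every atom has $x=0$ or $x\notin U$.
The good pairs form a countable union of compact sets: require at most $k$ atoms, each with $x=0$ or with $x$ at distance at least $1/k$ from $U$.
For every $V$, almost every hyperplane $U\subset V$ gives a good pair, since $p$ has finite support.
By Fubini's theorem for the rotation invariant measure on pairs, there is $U$ such that almost every $V\supset U$ gives a good pair.
Thus there is a basis $v_1,\dots,v_{d-m}$ of $U^\perp$ such that each $V_i=U+\R v_i$ gives a good pair.
Let $p_i$ be the corresponding measures, $Z_i$ their supports, and $Z=\bigcup_iZ_i$.

We claim that for $\theta\in U$ and $\eta\in U^\perp$, the function $(\theta^\top x)(\eta^\top x)$ agrees on $Z$ with a linear function of $z$.
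By \eqref{dual}, for each $\xi\in\R^d$ there is an affine function $\ell_\xi$ with $\ell_\xi\ge(\xi^\top x)^2$ on $\chi$ and $\ell_\xi(0)=|\xi|^2$.
For $\xi=\theta\pm t\eta$,
\[
 E_{p_i}\left(\ell_\xi-(\xi^\top x)^2\right)=|\xi|^2-|P_{V_i}\xi|^2\le t^2|\eta|^2 .
\]
The integrand is nonnegative, so $\ell_\xi-(\xi^\top x)^2=O(t^2)$ at each point of the finite set $Z$.
Therefore
\[
 \frac{\ell_{\theta+t\eta}-\ell_{\theta-t\eta}}{4t}\longrightarrow(\theta^\top x)(\eta^\top x)\quad\text{on }Z\qquad(t\to0).
\]
The left side is linear, since $|\theta+t\eta|=|\theta-t\eta|$.
The restrictions of linear functions to $Z$ form a closed subspace, and the claim follows.

Consequently, for every linear map $M:U^\perp\to\R\times U$, the function
\[
 h_M(z)=\left\langle(1,P_Ux),\,MP_{U^\perp}x\right\rangle
\]
agrees on $Z$ with a linear function of $z\in\R^n$.
Suppose that $h_M=0$ on $Z$.
At an atom of $p_i$ with $x\ne0$, the vector $P_{U^\perp}x$ is a nonzero multiple of $v_i$.
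Hence the affine function $x\mapsto\langle(1,P_Ux),Mv_i\rangle$ vanishes at all these points $x$.
They span $V_i$ and have the origin in their convex hull, so their affine hull is $V_i$.
It follows that $Mv_i=0$ for every $i$, that is, $M=0$.
Thus $M\mapsto h_M|_Z$ is injective, and
\[
 n\ge(m+1)(d-m)=\left\lfloor(d+1)^2/4\right\rfloor. \qedhere
\]
\end{proof}

\section{Conclusion}
We studied which Black-Scholes-Barenblatt equations are limits of hedging games with a fixed move set.
For one underlying asset, no auxiliary asset is needed.
For $d$ underlying assets, $d(d+1)/2$ assets in total suffice for every volatility set, and they are all needed on an open dense set of nondegenerate ones.
In particular, for $d\ge2$ the uniformly parabolic equations obtained from the underlying assets alone are exceptional.

Some questions about particular models remain.
The bounds in Theorem \ref{th_interval} differ by $d-1$, and the lower bound there concerns exact realization only.
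For the interval $\{\Sigma\mid A\preceq\Sigma\preceq B\}$ with $A$ and $B-A$ positive definite, our results give $\nu=3$ when $d=2$, but only $d<\nu\le d(d+1)/2$ for larger $d$.
It would also be interesting to find, for every $d\ge3$, an explicit volatility set that needs $d(d+1)/2$ assets.
Finally, our lower bounds assume that the move set is the same in all rounds, and they do not cover games in which it depends on the history.

\end{document}
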